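# SWITCHING BOUNDS AND THE LIMITS OF PIECEWISE SMOOTH DUALITY FOR A VARIATIONAL PROBLEM CONTAINING AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

The fixed-endpoint problem of minimizing $\int[\frac12|\dot x|^2+\|Ax\|]\,dt$ is considered, where $x(t)\in\mathbb R^n$ and $A$ is a constant matrix. An optimal acceleration that takes at most $K$ values is shown to be a step function with at most $2\sum_{i=0}^{n}\binom{K-1}{i}-1$ pieces. Examples with the maximum norm are constructed that have $2^K-1$ pieces when $K\le n$, which is the exact maximum, and $2\lceil K/r\rceil^r-1$ pieces, $r=\lfloor n/2\rfloor$, for every $n\ge2$. Piecewise smooth multipliers, with finitely many jumps allowed, are shown to exist for all matrices and boundary data if and only if the norm is polyhedral. On this class of problems, the same condition characterizes strong duality for each of Zalmai's ten dual problems. For suitable norms on $\mathbb R^3$, the Euclidean length of the multiplier is any prescribed bounded measurable function $\omega\ge1$.

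2020 Mathematics Subject Classification: 49K05, 49N15, 49N60, 52B05.

**1. Introduction.** In this paper, we determine which norms admit piecewise smooth multipliers, and we bound the number of pieces from above and below, for the variational problem

(Q)

$$\text{Minimize } J(x)=\int_a^b\Big[\tfrac12|\dot x(t)|^2+\|Ax(t)\|\Big]dt\tag{1.1}$$

subject to

$$x(a)=x^a,\qquad x(b)=x^b,\tag{1.2}$$

where $x$ is a continuous piecewise smooth arc in $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, $A$ is a constant $p\times n$ matrix, and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^p$.

Problem (Q) is a very regular instance of the minmax fractional problem (P) of Zalmai [15]. In the notation of that paper, it has one ratio and one constraint, with $f_1=\frac12|\dot x|^2$, $g_1=1/(b-a)$, $h_1=-1$, $A_1=A$, and $B_1=C_1=0$. All the hypotheses of [15] hold, including convexity and Slater's condition, and there is a unique solution $x^*$. The optimality conditions reduce to

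$$\ddot x^*=A^T\alpha,\qquad \|\alpha\|^*\le1,\qquad \alpha^TAx^*=\|Ax^*\|,\tag{1.3}$$

where $\|\cdot\|^*$ is the dual norm. A measurable function $\alpha$ satisfying (1.3) almost everywhere will be called a *multiplier*.

According to [15, Theorem 3.2], which is derived from a rule quoted from [5], the multiplier can be taken piecewise smooth whatever the norm. The strong duality theorems of [15] rest on this assertion. If it includes continuity of $\alpha$, it fails for every norm: take $n=1$, a column $A$ of norm one, and $x^*(t)=\frac12\max(t,0)^2$ on $[-1,1]$. We therefore read it generously. A multiplier or dual variable is called *piecewise smooth* if it is $C^1$, up to the endpoints, on each interval of a finite partition, jumps being allowed. The questions are then when such a multiplier exists and how fine the partition must be.

Measurable multipliers are supplied by convex duality [8, 13], and boundary value problems for $\ddot x\in\partial V(x)$ go back at least to [3]. Finiteness of the number of switchings is known in related settings, such as geodesics around an analytic obstacle [1] and certain linear complementarity systems [14].

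The closest lower bounds that we know concern other objects. Exponentially long paths occur in linear programming [2, 11] and in parametric quadratic programming [9, 12]. Those paths are long because they meet many different bases or sign patterns. Burago and Ivanov [4] exhibit a billiard trajectory with $2^m-1$ collisions in a cone with $m$ walls. For billiards, however, there is no upper bound in terms of $m$ alone, as a thin wedge shows. We know of no earlier bounds of this kind for (Q).

The *pieces* of a step function are its maximal intervals of constancy, null sets being ignored. Let $\Lambda(n,K)$ be the supremum of the number of pieces of $\ddot x^*$ over all problems (Q) in $\mathbb R^n$ for which $\ddot x^*$ takes at most $K$ values outside a null set. Such an acceleration is always a step function (Theorem 3.2). Our main result (Theorem 4.3) is that, for $n\ge2$ and $r=\lfloor n/2\rfloor$,

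$$\Lambda(n,K)=2^K-1\quad\text{if }K\le n,\tag{1.4}$$

$$2\lceil K/r\rceil^{\,r}-1\;\le\;\Lambda(n,K)\;\le\;2\sum_{i=0}^{n}\binom{K-1}{i}-1\quad\text{for all }K.\tag{1.5}$$

Thus the maximum norm and an $n\times n$ matrix can force a multiplier with only $n$ values to jump $2^n-2$ times. The bounds determine $\log\Lambda(n,K)$ up to an absolute constant factor. They leave open the exact exponent of $K$ in fixed dimension.

We also prove that a norm admits piecewise smooth multipliers in all problems (Q) exactly when it is *polyhedral*, that is, when its unit ball is a polytope. For every other norm, strong duality fails for all ten dual problems of [15], already with $n=2$. Our positive results concern (Q) only. Our examples, being instances of (P), also limit what can be proved for (P).

The construction behind (1.4) and (1.5) borrows from [2, 11, 12] the idea of running a path back and forth, and from [2] the use of two new dimensions for each factor. The device of prescribing a curve first and fitting a convex function to it afterwards is used for gradient flows in [7].

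Section 2 collects standard facts. The upper bound is proved in Section 3 and the lower bounds in Section 4. Nonpolyhedral norms are treated in Section 5 and the dual problems in Section 6. Section 7 specializes the negative results to square roots of quadratic forms.

**2. Preliminaries.** Let $V:\mathbb R^n\to\mathbb R$ be convex with Lipschitz constant $L$, and put

$$J_V(x)=\int_a^b\Big[\tfrac12|\dot x|^2+V(x)\Big]dt.$$

An *extremal* of $V$ is an arc $x\in W^{2,\infty}$ with $\ddot x\in\partial V(x)$ almost everywhere. Every extremal satisfies $|\ddot x|\le L$.

**LEMMA 2.1.** (a) *For given endpoints, $J_V$ has exactly one minimizer in $W^{1,2}$, and it is the only extremal with these endpoints.*

(b) *If $V=\|A\cdot\|$, this minimizer is the solution $x^*$ of (Q), and a multiplier exists.*

(c) *For a fixed norm and interval, $x^*$ depends continuously, in the $C^1$ topology, on $(A,x^a,x^b)$.*

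**PROOF.** On arcs with given endpoints, $J_V$ is continuous, coercive, and strictly convex, so it has a unique minimizer. The functional $\int V(x)\,dt$ is continuous on $L^2$, and its subgradients are the measurable selections of $\partial V(x(\cdot))$. The subdifferential sum rule [8] now gives (a). The chain rule gives (b), because the minimizer is $C^1$ and hence admissible in (Q).

If the data converge, the minimizers are bounded in $W^{2,\infty}$ and therefore precompact in $C^1$. Correcting competitors by affine functions shows that every limit point minimizes the limit problem. Uniqueness gives (c). $\square$

We use two classical geometric results.

**THEOREM 2.2** (Schläfli; see [6]). *Any $h\ge1$ hyperplanes through the origin divide $\mathbb R^n$ into at most $2\sum_{i=0}^{n-1}\binom{h-1}{i}$ open regions.*

**THEOREM 2.3** [10]. *A compact convex set in $\mathbb R^p$, $p\ge2$, with the origin in its interior is a polytope if all its sections by two-dimensional subspaces are polygons.*

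**3. Optimality conditions with finitely many pieces.** Let $x$ be an extremal of a convex Lipschitz function $V$, and suppose that $\ddot x$ takes finitely many values outside a null set. By a *value on an interval* we mean a vector that $\ddot x$ takes on a subset of positive measure of that interval.

Each value $z$ is a subgradient of $V$ somewhere. Hence there is an affine function $\ell_z\le V$ with gradient $z$ such that $\ell_z(\xi)=V(\xi)$ exactly when $z\in\partial V(\xi)$. Put

$$W_z(t)=V(x(t))-\ell_z(x(t))\ge0.$$

**LEMMA 3.1.** *Let $I\subset[a,b]$ be a nondegenerate compact interval, and let $z$ have least Euclidean length among the values on $I$. Then $W_z$ is convex on $I$, and its zero set in $I$ is a nondegenerate interval $I_0$. Moreover, $\ddot x=z$ almost everywhere on $I_0$, and $\ddot x\ne z$ almost everywhere on $I\setminus I_0$.*

**PROOF.** Write $\Delta_hf(t)=f(t+h)+f(t-h)-2f(t)$. Adding the subgradient inequalities at $x(t)$ for the two points $x(t\pm h)$ gives

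$$\Delta_hW_z(t)\ge(\ddot x(t)-z)\cdot\Delta_hx(t)$$

for almost every $t$. As $h\to0$, the quotients $h^{-2}\Delta_hx$ converge to $\ddot x$ boundedly and almost everywhere. Therefore, in the sense of distributions on the interior of $I$,

$$W_z''\ge(\ddot x-z)\cdot\ddot x=\tfrac12|\ddot x-z|^2+\tfrac12\big(|\ddot x|^2-|z|^2\big)\ge\tfrac12|\ddot x-z|^2.\tag{3.1}$$

So $W_z$ is convex, and its zero set $I_0$ is an interval. This interval contains almost every point of $I$ at which $\ddot x=z$, and so it is nondegenerate. In its interior $W_z''=0$, and (3.1) forces $\ddot x=z$. $\square$

**THEOREM 3.2** (upper bound). *Let $x$ be an extremal of a convex Lipschitz function on $\mathbb R^n$. If $\ddot x$ takes at most $K$ values outside a null set, then it is a step function, and its number of pieces is at most*

$$2\sum_{i=0}^{n}\binom{K-1}{i}-1\;\le\;2^K-1.\tag{3.2}$$

**PROOF.** Lemma 3.1 divides any interval into an interval of constancy and at most two further intervals, each carrying fewer values. By induction on the number of values, $\ddot x$ is a step function.

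We may assume that there are exactly $K$ values, numbered so that $|z_1|\le\dots\le|z_K|$. Let $s<t$ be the midpoints of two different pieces with the same value $z_k$. Let $j\le k$ be the least index of a value on $I=[s,t]$, and apply Lemma 3.1 to $z_j$.

If $j=k$, then $I_0=I$, so that $s$ and $t$ lie in one piece. Hence $j<k$. Since $\ddot x=z_k$ near $s$ and $t$, neither point belongs to $I_0$. The convex function $W_{z_j}$ is thus positive at $s$ and $t$ and vanishes in between. Near $s$ and $t$ it equals $\ell_{z_k}(x)-\ell_{z_j}(x)$. Consequently,

$$(z_k-z_j)\cdot\dot x(s)<0<(z_k-z_j)\cdot\dot x(t).\tag{3.3}$$

In particular, $z_1$ occupies only one piece. For $k\ge2$, consider the velocities at the midpoints of the pieces with value $z_k$. By (3.3), any two of them are strictly separated by one of the $k-1$ hyperplanes $(z_k-z_j)^\perp$, $j<k$. After a small perturbation that preserves the strict inequalities, these velocities lie in distinct open regions of the arrangement. By Theorem 2.2, the total number of pieces is at most

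$$1+\sum_{k=2}^{K}2\sum_{i=0}^{n-1}\binom{k-2}{i}=1+2\sum_{i=1}^{n}\binom{K-1}{i}.\qquad\square$$

**COROLLARY 3.3.** *Suppose that the norm in (Q) is polyhedral and that its dual unit ball has $K$ nonempty faces, the ball itself included. Then $\ddot x^*$ takes at most $K$ values outside a null set, and there is a step-function multiplier whose number of pieces is bounded by (3.2).*

**PROOF.** For a face $F$ of the dual ball, let $E_F$ be the set of times at which $F$ is the set of maximizers of $\beta\mapsto\beta^TAx^*(t)$ over that ball. These measurable sets partition $[a,b]$.

If $\beta,\beta'$ are vertices of $F$, then $(A^T\beta-A^T\beta')\cdot x^*$ vanishes on $E_F$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this fact twice shows that $\ddot x^*$ is orthogonal to $A^TF-A^TF$ almost everywhere on $E_F$. As $\ddot x^*\in A^TF$ there, it is the point of $A^TF$ nearest to the origin. So each face contributes at most one value, and Theorem 3.2 applies.

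On a piece with value $z$, let $\alpha$ be any constant vector of the dual ball with $A^T\alpha=z$. Then $\alpha^TAx^*=z\cdot x^*=\|Ax^*\|$ on the whole closed piece. $\square$

The bound does not depend on the entries of $A$, the interval, or the endpoints. For the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^p$ one has $K=3^p$, so fewer than $2\cdot3^{pn}$ pieces suffice.

**4. Lower bounds for the number of pieces.** We first work with maxima of affine functions and pass to norms afterwards.

A *configuration of type* $(d,K,N)$ consists of affine functions $\ell_1,\dots,\ell_K$ on $\mathbb R^d$, a $C^1$ arc $x:[0,T]\to\mathbb R^d$, a partition $0=t_0<\dots<t_N=T$, and indices $\sigma_1,\dots,\sigma_N$. With $q_i=\ell_i\circ x$, we require the following:

(i) $\ddot x=\nabla\ell_{\sigma_j}$ on $(t_{j-1},t_j)$;

(ii) on $[t_{j-1},t_j]\setminus\{t_1,\dots,t_{N-1}\}$, the function $q_{\sigma_j}$ is strictly larger than all the other $q_i$;

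(iii) at $t_j$, $0<j<N$, the maximum of the $q_i$ is attained by exactly the two indices $\sigma_j$ and $\sigma_{j+1}$, and $\dot q_{\sigma_j}(t_j)\ne\dot q_{\sigma_{j+1}}(t_j)$.

The arc $x$ is then an extremal of $V=\max_i\ell_i$. By (iii), consecutive accelerations differ, so $\ddot x$ has $N$ pieces. One can increase $d$ by adding constant coordinates, and $K$ by adding very negative constant functions.

Properties (ii) and (iii) persist under $C^1$-small changes of the $q_i$, with slightly displaced switching times. Indeed, near $t_j$ only two functions compete and their difference has nonzero derivative, while elsewhere the inequalities are strict on compact sets.

The next lemma multiplies $N+1$ by $m+1$ at the cost of only $m$ new affine functions.

**LEMMA 4.1.** *If there is a configuration of type $(d,K,N)$, then there are configurations of type $(d+1,\,K+1,\,2N+1)$ and, for every $m\ge1$, of type $(d+2,\,K+m,\,(m+1)N+m)$.*

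**PROOF.** We begin with the second type.

*Step 1: folding the arc.* Put $\tau_i=i(T+1)$. On $[\tau_i,\tau_i+T]$, $0\le i\le m$, define

$$X(\tau_i+t)=\begin{cases}x(t),&i\text{ even},\\ x(T-t),&i\text{ odd}.\end{cases}$$

On the *turning interval* $I_i=[\tau_i-1,\tau_i]$, $1\le i\le m$, continue $X$ with matching velocity and the constant acceleration $f_i=-2\dot X(\tau_i-1)$. After unit time this parabola is back at its starting point with the opposite velocity. Hence $X$ is $C^1$ on $[0,\tau_m+T]$.

Choose $C\ge0$ such that $(f_i-\nabla\ell_\sigma)\cdot\ddot X\le C$ almost everywhere, for all $i$ and $\sigma$. Put

$$G_i=f_i\cdot X-V(X)=\min_\sigma\big[f_i\cdot X-\ell_\sigma(X)\big].$$

Then $G_i-Ct^2/2$ is concave, being a minimum of concave functions.

*Step 2: the first new coordinate.* Let $\Gamma=\sqrt{C+2}$. Take a scalar $C^1$ function $w$ with $\ddot w=\Gamma$ on the turning intervals and $\ddot w=2\Gamma$ elsewhere. Let $\delta_i$ be the increment of $G_i-\Gamma w$ over $I_i$.

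*Step 3: the second new coordinate.* Let $u$ be the scalar $C^1$ function with $u(0)=0$, $\dot u(0)=m+\max_i|\delta_i|$, $\ddot u=\beta_i$ on $I_i$, and $\ddot u=0$ elsewhere. The numbers $\beta_i\in[-1,1]$ are chosen successively so that

$$\beta_i\Big(\dot u(\tau_i-1)+\tfrac12\beta_i\Big)=-\delta_i.\tag{4.1}$$

The intermediate value theorem permits this choice, because

$$\dot u(\tau_i-1)=\dot u(0)+\beta_1+\dots+\beta_{i-1}\ge|\delta_i|+1.$$

The left side of (4.1) is the increment of $\beta_iu$ over $I_i$. Hence, for a suitable constant $c_i$, the function

$$D_i=G_i-\Gamma w+\beta_iu+c_i$$

vanishes at both ends of $I_i$. On the whole time interval we have, in the sense of distributions,

$$D_i''\le C-\Gamma^2+1=-1.$$

So $D_i$ is positive in the interior of $I_i$, is negative outside $I_i$, and has nonzero one-sided derivatives at the ends of $I_i$.

*Step 4: the new affine functions.* On $\mathbb R^{d+2}$ define

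$$\begin{aligned}\tilde\ell_\sigma(\xi,w,u)&=\ell_\sigma(\xi)+2\Gamma w,&&1\le\sigma\le K,\\ \tilde\ell_{K+i}(\xi,w,u)&=f_i\cdot\xi+\Gamma w+\beta_iu+c_i,&&1\le i\le m.\end{aligned}$$

Along the arc $(X,w,u)$,

$$\tilde\ell_{K+i}-\max_{\sigma\le K}\tilde\ell_\sigma=D_i.$$

Outside the turning intervals, the new functions are therefore inactive, and the old pattern is repeated forwards or backwards. In the interior of $I_i$, only $\tilde\ell_{K+i}$ is maximal. At an end of $I_i$, the point $X$ is $x(0)$ or $x(T)$, where exactly one old function is maximal. Near that time its difference from $\tilde\ell_{K+i}$ is $-D_i$, whose derivative is nonzero. This proves (ii) and (iii).

Property (i) holds by the definitions of $X$, $w$, and $u$. There are $(m+1)N+m$ pieces.

For the first type, take $m=1$ and choose $\dot w(0)$ so that $\delta_1=0$. Then $\beta_1=0$ solves (4.1), and the coordinate $u$ can be omitted. $\square$

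**LEMMA 4.2.** *Suppose that there is a configuration of type $(d,K,N)$ on $[0,T]$. Consider (Q) on $[0,T]$ with $n=d+1$ and the maximum norm on $\mathbb R^K$. For a nonempty open set of data $(A,x^a,x^b)$, the acceleration $\ddot x^*$ has exactly $N$ pieces and at most $K$ values. For these data the multiplier is unique and also has $N$ pieces.*

**PROOF.** Write $\ell_i(\xi)=z_i\cdot\xi+c_i$ and $V=\max_i\ell_i$. For $R\ge1$, let $A_R$ be the matrix with rows $(1+c_i/R,\;z_i^T)$. Let $(x_0^R,x^R)$ solve (Q) for $A_R$ and the endpoints $(R,x(0))$ and $(R,x(T))$.

The accelerations are bounded independently of $R$. Hence $x_0^R-R$ and $x^R$ are bounded in $W^{2,\infty}$, and $\lambda_R=x_0^R/R$ tends to $1$ in $C^1$ as $R\to\infty$.

For $\xi$ in a fixed bounded set and large $R$, all entries of $A_R(x_0^R(t),\xi)$ are positive. Therefore, uniformly in $t$ and $\xi$,

$$\|A_R(x_0^R,\xi)\|_\infty=x_0^R+\max_i(z_i\cdot\xi+c_i\lambda_R)=x_0^R+V(\xi)+o(1).$$

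Comparing the minimizer with the competitor $(x_0^R,x)$ gives $J_V(x^R)\le J_V(x)+o(1)$. By Lemma 2.1(a), every $C^1$ limit point of $x^R$ equals $x$. Thus $z_i\cdot x^R+c_i\lambda_R\to q_i$ in $C^1$.

It follows that, for a large fixed $R$, the entries of $A_R(x_0^R,x^R)$ are positive and satisfy (ii) and (iii) with the original index sequence. By Lemma 2.1(c), this remains true for all nearby data. Between switching times the largest entry is unique, so (1.3) forces $\alpha$ to be the $\sigma_j$th coordinate vector and $\ddot x^*$ to be the corresponding row of $A$. Consecutive rows in this sequence differ by (iii). $\square$

**THEOREM 4.3** (number of pieces). *Let $n\ge2$, $K\ge1$, and $r=\lfloor n/2\rfloor$. Then (1.4) and (1.5) hold. Each of the two lower bounds is attained with the maximum norm on $\mathbb R^K$, on a suitable interval, for a nonempty open set of matrices and endpoints.*

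**PROOF.** The upper bounds are Theorem 3.2.

A constant function on $\mathbb R^0$ gives a configuration of type $(0,1,1)$. Applying the first part of Lemma 4.1 $K-1$ times gives type $(K-1,\,K,\,2^K-1)$. If $K\le n$, we increase the dimension to $n-1$ and apply Lemma 4.2. This proves (1.4).

For (1.5), put $m=\lfloor(K-1)/r\rfloor$, so that $m+1=\lceil K/r\rceil$. The case $m=0$ is covered by type $(0,1,1)$. For $m\ge1$, take on the real line

$$\ell_i(\xi)=i\xi-\tfrac12i(i-1),\qquad 1\le i\le m+1.$$

Their maximum $V$ has positive slopes and has kinks at $1,\dots,m$. Take the even solution of $\ddot x=V'(x)$ with $x(0)=\dot x(0)=0$, restricted to the times at which $x\le m+1$. It crosses each kink twice, with nonzero velocity. After a shift of time, this is a configuration of type $(1,\,m+1,\,2m+1)$.

Applying the second part of Lemma 4.1 $r-1$ times gives type

$$\big(2r-1,\;1+rm,\;2(m+1)^r-1\big).$$

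Since $2r-1\le n-1$ and $1+rm\le K$, Lemma 4.2 completes the proof. $\square$

**COROLLARY 4.4.** *For $n,K\ge2$, the ratio of $\log\Lambda(n,K)$ to $n\log(1+K/n)$ lies between two positive absolute constants.*

**PROOF.** For $K\le n$, both quantities are comparable to $K$. For $K>n$, (1.5) and $n/3\le r\le n/2$ give

$$(1+K/n)^{n/3}\le\Lambda(n,K)\le2(eK/n)^n.\qquad\square$$

The dimension in (1.4) is nearly optimal, since (1.5) gives $\Lambda(n,K)<2^K-1$ whenever $K\ge n+2$.

**5. Nonpolyhedral norms.** We now show that for any other norm there are problems in which no finite number of smooth pieces suffices. A function is called *piecewise Lipschitz* if, after a change on a null set, it is Lipschitz on each open interval of a finite partition. If a piecewise smooth multiplier exists, then $\ddot x^*=A^T\alpha$ is piecewise Lipschitz.

**LEMMA 5.1.** *Let $A$ have two columns, and put $V=\|A\cdot\|$ and $\varphi(s)=V(1,s)$. Suppose that $\varphi$ has a Lipschitz derivative near $0$, that $\varphi(0)=1$, and that $\varphi'(s)=2s+o(s)$. Then $V$ has an extremal $x$ on $[0,1]$, with $x(0)=0$, whose acceleration is not Lipschitz on any interval $(0,\varepsilon)$.*

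**PROOF.** Put $\psi=\varphi-s\varphi'$ and $\chi=\varphi'-s\psi$. For $\xi_1>0$ and small $s=\xi_2/\xi_1$, we have $\nabla V(\xi)=(\psi(s),\varphi'(s))$. Convexity gives $\psi\le1$, and $\chi(s)=s+o(s)$. Fix $s_1>0$ such that $\varphi'$ is Lipschitz near $[0,s_1]$ and

$$0.9\le\psi(s)\le1,\qquad 0\le\varphi'(s)\le2.5\,s,\qquad \chi(s)\ge s/2\qquad(0\le s\le s_1).\tag{5.1}$$

For $0<\delta<s_1$, solve $\ddot x=\nabla V(x)$ with $x(0)=(1,\delta)$ and $\dot x(0)=0$. As long as $s=x_2/x_1$ lies in $[0,s_1]$,

$$1+0.45\,t^2\le x_1\le1+0.5\,t^2,\qquad \frac{d}{dt}\big(x_1^2\dot s\big)=x_1\chi(s).$$

So $s$ is nondecreasing, and $\dot s\ge\delta/(30t)$ for $t\ge1$. Hence $s$ reaches $s_1$ at a finite time $T_\delta$. For $\delta=0$ the solution has $s\equiv0$, so continuous dependence gives $T_\delta\to\infty$ as $\delta\to0$.

The rescaled arcs $T_\delta^{-2}x(T_\delta t)$ are extremals on $[0,1]$, because $\nabla V$ is homogeneous of degree zero. Their endpoints are bounded. By Lemma 2.1(c), a subsequence converges in $C^1$ to an extremal, again denoted by $x$, with

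$$x(0)=\dot x(0)=0,\qquad x_1\ge0.45\,t^2,\qquad 0\le s\le s_1\ \text{ on }(0,1],\qquad s(1)=s_1.$$

Suppose that $\ddot x$ is Lipschitz near $0$. Then $\ddot x=z+O(t)$ and $x=\frac12zt^2+O(t^3)$ for some $z$ with $z_1\ge0.9$. Thus $s(t)\to s_*=z_2/z_1$ as $t\to0$, and the differential equation gives $z=(\psi(s_*),\varphi'(s_*))$. Hence $\chi(s_*)=0$, and (5.1) yields $s_*=0$ and $z_2=0$.

Therefore $M=\sup_{0<t\le1}x_2(t)/t^3$ is finite. It is positive because $s(1)=s_1$. By (5.1),

$$\ddot x_2\le2.5\,\frac{x_2}{x_1}\le\frac{50}{9}Mt.$$

Integrating twice gives $x_2\le\frac{50}{54}Mt^3$ on $(0,1]$, which contradicts the definition of $M$. $\square$

**THEOREM 5.2.** *For every nonpolyhedral norm, there is a problem (Q) with $n=2$ for which $\ddot x^*$ is not piecewise Lipschitz. This problem has no piecewise smooth multiplier.*

**PROOF.** Suppose that $\ddot x^*$ is piecewise Lipschitz in all such problems. By Theorem 2.3, the norm is nonpolyhedral on some plane, with basis $e_1,e_2$. At least one of the functions $\|e_1+se_2\|$ and $\|se_1+e_2\|$ is then not piecewise affine on $[-1,1]$. We may assume that it is the first, and we call it $\varphi$. Let $A$ have columns $e_1,e_2$, and put $V=\|A\cdot\|$.

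Consider the extremal on $[0,1]$ from $R(1,-1)$ to $R(1,1)$. Its acceleration is bounded independently of $R$, so $x/R\to(1,2t-1)$ in $C^1$ as $R\to\infty$. For large $R$, the function $s=x_2/x_1$ is therefore a $C^1$ diffeomorphism of $[0,1]$ onto $[-1,1]$, and $\ddot x_2=\varphi'(s)$ almost everywhere.

Hence $\varphi'$ is piecewise Lipschitz on $[-1,1]$. It is not piecewise constant, so there is a point $s_0$ near which $\varphi'$ is Lipschitz and at which $\varphi''(s_0)$ exists and is positive.

Put $e=(1,s_0)/\varphi(s_0)$. Since $V(\xi)=\xi_1\varphi(\xi_2/\xi_1)$ for $\xi_1>0$, the gradient $\nabla V$ is Lipschitz near $e$ and differentiable at $e$. Its derivative $H$ at $e$ is positive semidefinite with kernel $\mathbb Re$. As $\nabla V(e)\cdot e=V(e)=1$, we can choose $e'$ with

$$\nabla V(e)\cdot e'=0,\qquad e'\cdot He'=2.$$

The matrix with columns $Ae$ and $Ae'$ satisfies the hypotheses of Lemma 5.1, which contradicts our supposition. $\square$

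In dimension three, no weaker regularity class, such as piecewise continuity or bounded variation, can replace piecewise smoothness.

**THEOREM 5.3.** *Let $\omega:[0,1]\to[1,\infty)$ be bounded and measurable. There are a norm on $\mathbb R^3$ and endpoints such that (Q), on $[0,1]$ with $A=I$, has a unique multiplier $\alpha$, and $|\alpha|=\omega$ almost everywhere.*

**PROOF.** Put $M=\sup\omega$ and $\mu=\sqrt{\omega^2-1}\le M$. Let $(\rho,\theta)$ be polar coordinates of the planar solution of

$$\ddot\zeta=\zeta/|\zeta|,\qquad \zeta(0)=(R,0),\qquad \dot\zeta(0)=(0,R/2).$$

They satisfy

$$\ddot\rho-\rho\dot\theta^2=1,\qquad 2\dot\rho\dot\theta+\rho\ddot\theta=0.\tag{5.2}$$

As $R\to\infty$, we have $\zeta/R\to(1,t/2)$ in $C^1[0,1]$. Fix $R$ so large that $\rho\dot\theta^2\ge4M^2$ and $\theta$ is a diffeomorphism onto an interval of length less than $1/2$. On that interval define $\kappa$ by

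$$\kappa(\theta(t))=\frac{\mu(t)}{\rho(t)\dot\theta(t)^2},\qquad\text{so that }0\le\kappa\le\frac1{4M}.$$

Let $(\gamma,\eta,\nu)$ be a Lipschitz orthonormal frame in $\mathbb R^3$ solving

$$\gamma'=\eta,\qquad \eta'=-\gamma+\kappa\nu,\qquad \nu'=-\kappa\eta.$$

Put $x=\rho\,\gamma(\theta)$ and $\alpha=\gamma(\theta)+\mu\,\nu(\theta)$. By (5.2), $\ddot x=\alpha$ almost everywhere. Also $|\alpha|=\omega$ and $\alpha\cdot x=\rho=|x|$.

Let $s,s'$ be two values of $\theta$, and let $h=|s-s'|\le1/2$. Since $|\gamma'|=1$ and $|\gamma''|\le2$, we have $h/2\le|\gamma(s)-\gamma(s')|\le h$. Hence

$$1-\tfrac12h^2\le\gamma(s')\cdot\gamma(s)\le1-\tfrac18h^2.$$

Moreover, $|\eta(s')\cdot\gamma(s)|=|\eta(s')\cdot(\gamma(s)-\gamma(s'))|\le h$. Integrating the equation for $\nu$ from $s$ to $s'$ therefore gives

$$|\nu(s')\cdot\gamma(s)|\le\frac{h^2}{8M}.$$

Together these estimates give $0\le\alpha(t')\cdot x(t)\le\rho(t)$ for all $t$ and $t'$.

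Now define the norm

$$\|\xi\|=\max\Big\{|\xi|,\ \sup_{0\le t\le1}|\alpha(t)\cdot\xi|\Big\}.$$

Then $\|\alpha\|^*\le1$ and $\|x\|=\rho=\alpha\cdot x$. So $x$ is an extremal, and it solves (Q) for its own endpoints. Since $A=I$, its only multiplier is $\ddot x=\alpha$. $\square$

**6. Duality models.** The ten dual problems of [15] are (DI), (DII), (DIIA), (DIII), (DIIIA), and five variants in which the stationarity equation is replaced by a variational inequality over the primal feasible set. Strong duality asserts that the value $J(x^*)$ is attained at a dual feasible point.

For (Q), a feasible point of any of these problems contains an arc $y$ satisfying (1.2), a piecewise smooth $\alpha$ with $\|\alpha\|^*\le1$, and a scalar function $v\ge0$. As in [15, (1.4)], differentiation is the inverse of integration. The gradients of $g_1$ and $h_1$ vanish, all denominators equal one, and the primal feasible set is an affine space containing $y$. Every form of the stationarity constraint therefore reduces to

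$$\ddot y=A^T\alpha.\tag{6.1}$$

Put

$$\mathcal L(y,\alpha)=\int_a^b\Big[\tfrac12|\dot y|^2+\alpha^TAy\Big]dt.$$

In (DI) and its variant, one maximizes $\lambda\ge0$ subject to $\lambda\le\mathcal L-\int v\,dt$. In the other eight problems, the constraints force $v=0$ and the objective equals $\mathcal L$. Problems (DII), (DIII), and their variants also require $\alpha^TAy=\|Ay\|$.

**LEMMA 6.1.** *If a feasible point of one of the ten duals of (Q) has objective value $J(x^*)$, then its component $\alpha$ is a multiplier. For (DII), (DIII), and their variants, this conclusion holds at every feasible point.*

**PROOF.** By (6.1) and integration by parts,

$$J(x^*)-\mathcal L(y,\alpha)=\int_a^b\Big[\tfrac12|\dot x^*-\dot y|^2+\big(\|Ax^*\|-\alpha^TAx^*\big)\Big]dt.\tag{6.2}$$

Both terms of the integrand are nonnegative, and the dual objective is at most $\mathcal L$. If it equals $J(x^*)$, both terms vanish. Then $y=x^*$ and (1.3) holds.

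The constraint $\alpha^TAy=\|Ay\|$, together with (6.1), makes $y$ an extremal. Hence $y=x^*$ by Lemma 2.1, and (1.3) holds again. $\square$

**THEOREM 6.2** (strong duality). *For a norm on $\mathbb R^p$, the following statements are equivalent, finitely many jumps being allowed in the multipliers.*

(a) *The norm is polyhedral.*

(b) *Every problem (Q) with this norm has a piecewise smooth multiplier.*

(c) *For every problem (Q) with this norm, all ten duals attain the value $J(x^*)$.*

(d) *For every problem (Q) with this norm and $n=2$, at least one of the ten duals attains the value $J(x^*)$.*

**PROOF.** Assume (a). Corollary 3.3 gives a step-function multiplier $\alpha$, and hence (b). Take this $\alpha$ with $y=x^*$, $v=0$, $\lambda=J(x^*)$, and zero multipliers for $B_1$ and $C_1$. The resulting point is feasible, with value $J(x^*)$, in each dual. This gives (c), which implies (d).

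If (a) fails, Theorem 5.2 shows that (b) fails, and Lemma 6.1 then shows that (d) fails. $\square$

In the examples of Theorem 5.2, Lemma 6.1 shows that (DII), (DIII), and their variants have no feasible point at all. In the examples of Theorem 4.3, all ten duals are solvable, but every optimal dual solution has the full number of pieces.

**7. Problems containing square roots of quadratic forms.** Section 7 of [15] treats the case of Euclidean norms. Since the Euclidean norm on $\mathbb R^p$ is not polyhedral for $p\ge2$, the negative results apply there, and the matrix can be given explicitly.

**COROLLARY 7.1.** *There is a point $x^b\in\mathbb R^2$ such that the solution of*

$$\text{Minimize }\int_0^1\Big[\tfrac12|\dot x|^2+\big(x_1^2+2x_2^2\big)^{1/2}\Big]dt,\qquad x(0)=0,\quad x(1)=x^b,$$

*has an acceleration that is not piecewise Lipschitz. For this problem, the necessity part of [15, Theorem 7.1] fails, and none of the ten duals attains the primal value.*

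**PROOF.** Take $A=\operatorname{diag}(1,\sqrt2)$ and the Euclidean norm. Then $\varphi(s)=\sqrt{1+2s^2}$ satisfies the hypotheses of Lemma 5.1, which gives the first assertion. The conditions of [15, Theorem 7.1] would express $\ddot x^*$ as a constant matrix times a piecewise smooth function, which is impossible. The last assertion follows from Lemma 6.1. $\square$

**REFERENCES**

[1] F. Albrecht and I. D. Berg, *Geodesics in Euclidean space with analytic obstacle*, Proc. Amer. Math. Soc. **113** (1991), 201–207.

[2] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Advances in Discrete and Computational Geometry, Contemp. Math., vol. 223, American Mathematical Society, Providence, 1999, pp. 57–90.

[3] V. Barbu, *A class of boundary problems for second order abstract differential equations*, J. Fac. Sci. Univ. Tokyo Sect. IA Math. **19** (1972), 295–319.

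[4] D. Burago and S. Ivanov, *Examples of exponentially many collisions in a hard ball system*, Ergodic Theory Dynam. Systems **41** (2021), 2754–2769.

[5] S. Chandra, B. D. Craven, and I. Husain, *Continuous programming containing arbitrary norms*, J. Austral. Math. Soc. Ser. A **39** (1985), 28–38.

[6] T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electronic Computers **EC-14** (1965), 326–334.

[7] E. Durand-Cartagena and A. Lemenant, *Self-contracted curves are gradient flows of convex functions*, Proc. Amer. Math. Soc. **147** (2019), 2517–2531.

[8] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[9] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom. **3** (2012), 168–195.

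[10] V. Klee, *Some characterizations of convex polyhedra*, Acta Math. **102** (1959), 79–107.

[11] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[12] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, Proceedings of the 29th International Conference on Machine Learning, 2012.

[13] R. T. Rockafellar, *Conjugate convex functions in optimal control and the calculus of variations*, J. Math. Anal. Appl. **32** (1970), 174–222.

[14] J. Shen and J.-S. Pang, *Linear complementarity systems: Zeno states*, SIAM J. Control Optim. **44** (2005), 1040–1066.

[15] G. J. Zalmai, *Duality models for some nonclassical problems in the calculus of variations*, Int. J. Math. Math. Sci. **2003** (2003), no. 66, 4145–4182.
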